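# Sharp bounds for approximately symmetric Shapley explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley values are the only explanation of a machine learning model that is locally accurate, consistent and symmetric and that ignores missing features. Van Batenburg recently showed that symmetry cannot be dropped from this list. We determine how far it can be relaxed.

Our first result concerns an explanation of $d$ features that satisfies the other axioms and treats interchangeable features equally up to an error $\alpha$. Such an explanation lies within $(d+H_d-4+2/d)\,\alpha$ of the Shapley values, where $H_d$ is the harmonic number. For every $d\ge 2000$ we construct an explanation that attains this bound exactly.

Our second result concerns linear explanations. For these, the best factor has order $d\log\log d/\log d$. Moreover, a linear explanation with symmetry error of order $\log d/d$ can be at constant distance from the Shapley values, and this order is optimal.

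# 1 Introduction

Suppose that a model makes exactly the same use of two features. An explanation should then give them the same score. If the two scores agree only up to a small error, most users would still be satisfied. This paper asks whether such users can conclude that the explanation is close to the SHAP-explanation.

Lundberg and Lee [12] motivated SHAP with a theorem of Young [18], and claimed that symmetry follows from their other axioms. Van Batenburg [2] refuted this claim and proved a corrected uniqueness theorem in which symmetry is assumed. This settles the two extreme cases. With exact symmetry we obtain SHAP, and without symmetry we can obtain something very different.

Young's theorem has been strengthened in other directions. Casajus [4] showed that it is enough for interchangeable players to receive payoffs of the same sign, and Pintér [15] extended the theorem to smaller classes of games. The linear rules that remain when symmetry is removed are Weber's random order values [16], known in machine learning as asymmetric Shapley values [7]. There are also error bounds for the Shapley value of a perturbed game [17]. None of these results bounds the effect of a small violation of symmetry, and we know of no earlier bound of this kind.

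**Main contributions:** We find the best such bound, exactly for general explanations with $d\ge2000$ features and up to a constant factor for linear explanations. Section 2 contains the definitions, and Section 3 states the two theorems. Section 4 proves the general bound and constructs an explanation that attains it. Section 5 treats linear explanations, using an inequality that is proved in Appendix A.

# 2 Explanations and cooperative games

## 2.1 Games and allocation procedures

Fix a model $f$ and an input $x$ with $d\ge2$ active features, labelled by $[d]=\{1,\dots,d\}$. Let $f_x(S)$ be the output when only the features in $S$ are kept. Then $\nu(S)=f_x(S)-f_x(\emptyset)$ is a *cooperative game*, that is, a real function on the subsets of $[d]$ that vanishes at $\emptyset$.

We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. The *marginal contributions* of $i$ are
$$\nu^i(S)=\nu(S+i)-\nu(S),\qquad S\subseteq[d]-i,$$
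and $\|\nu^i\|=\max_S|\nu^i(S)|$. Every real function on the subsets of $[d]-i$ equals $\nu^i$ for some game $\nu$.

For a permutation $\pi$ we put $(\pi\nu)(S)=\nu(\pi^{-1}S)$. Players $i$ and $j$ are *interchangeable* in $\nu$ if $(i\,j)\nu=\nu$. Equivalently, $\nu(S+i)=\nu(S+j)$ whenever $i,j\notin S$.

An *allocation procedure* $\phi$ maps each game to a vector in $\mathbb R^d$. The Shapley value is the procedure
$$\mathrm{Sh}_i(\nu)=\sum_{S\subseteq[d]-i}p^*(S)\,\nu^i(S),\qquad p^*(S)=\frac{1}{d\binom{d-1}{|S|}}=\frac1{(d-|S|)\binom d{|S|}}.$$

## 2.2 Properties

**Property 1 (Admissibility).** A procedure $\phi$ is *admissible* if it is both

- *efficient*: $\sum_i\phi_i(\nu)=\nu([d])$ for all $\nu$;
- *strongly monotonic*: $\mu^i\ge\nu^i$ pointwise implies $\phi_i(\mu)\ge\phi_i(\nu)$.

For an admissible procedure, $\phi_i(\nu)$ depends only on $\nu^i$. In the setting of [2, Chapter 4], explanations that satisfy local accuracy, missingness and restricted consistency correspond, at each input $x$, to admissible procedures on the active features. We therefore work with procedures throughout.

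**Theorem 2 (Young [18]).** *The Shapley value is the only admissible procedure with $\phi_{\pi(i)}(\pi\nu)=\phi_i(\nu)$ for all $\pi$, $i$ and $\nu$.*

**Definition 3 (Asymmetry and deviation).** For a procedure $\phi$, let
$$\begin{aligned}
\alpha(\phi)&=\sup\{|\phi_i(\nu)-\phi_j(\nu)| : i,j\text{ interchangeable in }\nu,\ \|\nu^i\|\le1\},\\
\delta(\phi)&=\sup\{|\phi_i(\nu)-\mathrm{Sh}_i(\nu)| : \|\nu^i\|\le1\}.
\end{aligned}$$

The condition $\|\nu^i\|\le 1$ fixes a scale. It holds for every model with outputs in $[0,1]$.

Logarithms are natural, and $H_d=\sum_{k\le d}1/k$. The letter $C$ denotes an absolute constant that may change from line to line.

# 3 Discussion on van Batenburg

## 3.1 The counterexample

The counterexample in [2] removes the features in a fixed order and credits each with the resulting change in output. It is linear and admissible, but its asymmetry is $2$, the largest possible for such a procedure. It therefore leaves open whether a nearly symmetric explanation must be close to SHAP.

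## 3.2 Reformulation

We ask for the best inequality between $\delta$ and $\alpha$. Define
$$K_d=\frac{(d-1)^2}{d}+\sum_{k=2}^{d}\frac{d-k}{kd}=d+H_d-4+\frac2d. \tag{1}$$

**Theorem 4.**

*(a) For every $d\ge2$, every admissible procedure satisfies $\delta(\phi)\le K_d\,\alpha(\phi)$.*

*(b) Let $d\ge2000$ and $0<\varepsilon\le 1/(8d^5)$. There is an admissible procedure with $\alpha(\phi)=\varepsilon$ and $\delta(\phi)=K_d\,\varepsilon$.*

The constant does not depend on our choice of scale. The same proofs give both parts if the condition $\|\nu^i\|\le1$ is deleted from both lines of Definition 3.

The procedure in part (b) is not linear. Linear procedures are more stable, but only slightly.

**Theorem 5.** *As $d\to\infty$, the following hold.*

*(a) The supremum of $\delta(\phi)/\alpha(\phi)$ over linear admissible $\phi\ne\mathrm{Sh}$ is $\Theta\!\left(\dfrac{d\log\log d}{\log d}\right)$.*

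*(b) The infimum of $\alpha(\phi)$ over linear admissible $\phi$ with $\delta(\phi)\ge1$ is $\Theta\!\left(\dfrac{\log d}{d}\right)$.*

# 4 The exact bound for general explanations

## 4.1 Exchanging two players

The auxiliary game in the next lemma comes from [2, Appendix A], where it is used to compare two definitions of symmetry. We observe that it also transfers an error without enlarging it.

**Lemma 6.** *Let $\phi$ be admissible, let $\|\nu^i\|\le1$ and let $\sigma=(i\,j)$. Then $|\phi_i(\nu)-\phi_j(\sigma\nu)|\le\alpha(\phi)$.*

*Proof.* For $S\subseteq[d]\setminus\{i,j\}$, put
$$\xi(S)=0,\qquad \xi(S+i)=\xi(S+j)=\nu^i(S),\qquad \xi(S+i+j)=\nu^i(S)+\nu^i(S+j).$$
Then $\xi^i=\nu^i$ and $\sigma\xi=\xi$, so also $\xi^j=(\sigma\nu)^j$. Hence $\phi_i(\nu)=\phi_i(\xi)$ and $\phi_j(\sigma\nu)=\phi_j(\xi)$. These differ by at most $\alpha(\phi)$, because $i$ and $j$ are interchangeable in $\xi$. ∎

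*Proof of Theorem 4(a).* The averaged procedure $\bar\phi_i(\nu)=\frac1{d!}\sum_\pi\phi_{\pi(i)}(\pi\nu)$ is admissible and satisfies the condition of Theorem 2. It is therefore the Shapley value.

Fix $\nu$ and $i$ with $\|\nu^i\|\le1$, and put $F(\pi)=\phi_{\pi(i)}(\pi\nu)$. Then $F(\mathrm{id})=\phi_i(\nu)$, and the mean of $F$ is $\mathrm{Sh}_i(\nu)$. Since $\pi\circ(i\,k)=(\pi(i)\,\pi(k))\circ\pi$, Lemma 6 gives
$$|F(\pi\circ(i\,k))-F(\pi)|\le\alpha(\phi).$$

A cycle of length $\ell$ through $i$ is a product of $\ell-1$ transpositions of the form $(i\,k)$. A cycle of length $\ell\ge2$ that avoids $i$ is conjugate, by one such transposition, to a cycle through $i$. It is thus a product of $\ell+1$ of them. It follows that
$$|F(\pi)-F(\mathrm{id})|\le (N_1(\pi)+N_2(\pi))\,\alpha(\phi),$$
where $N_1$ counts the moved points other than $i$, and $N_2$ counts the cycles of length at least $2$ that avoid $i$.

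For uniform $\pi$, the mean of $N_1$ is $(d-1)^2/d$, and the mean number of $k$-cycles avoiding $i$ is $(d-k)/(kd)$. Averaging over $\pi$ and using (1) finishes the proof. ∎

The number $K_d$ is the known average distance in the star graph, the Cayley graph generated by the transpositions $(i\,k)$; see Akers and Krishnamurthy [1]. To attain the bound, the errors for one player must add up along every shortest path in this graph. Efficiency then forces other players to pay for these errors, and we must keep those players nearly symmetric in every game.

## 4.2 Reduction to a colouring problem

A *colouring with holes* $Z\subseteq[d]$ is a map $c:[d]\setminus Z\to\{2,\dots,d\}$. We write $c_{-z}$ for the colouring obtained by making $z$ an additional hole.

A *state* is a pair $(a,c)$ in which $a$ is the only hole of $c$. A *move* takes $(a,c)$ to a state $(z,c')$ with $z\neq a$, where $c'(a)=c(z)$ and $c'=c$ outside $\{a,z\}$. The state $(1,\mathrm{id})$ gives each $k\ge2$ the colour $k$.

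**Proposition 7.** *For $d\ge2000$ there is a function $h$ on the states, with $|h|\le2d$, such that*

*(i) $\sum_a h(a,c_{-a})=0$ for every colouring $c$ without holes;*

*(ii) every move changes $h$ by at most $1$;*

*(iii) $h(1,\mathrm{id})=K_d$.*

We prove this in Section 4.3. First we use it to build the procedure.

*Proof of Theorem 4(b).* For $k\in[d]$, define
$$\theta_k(\nu)=\frac{2d^2}{2^{d-1}}\sum_{S\subseteq[d]-k}(-1)^{|S|}\nu(S).$$
For every $a\ne k$, this number is determined by $\nu^a$, because
$$\theta_k(\nu)=-\frac{2d^2}{2^{d-1}}\sum_{S\subseteq[d]\setminus\{a,k\}}(-1)^{|S|}\nu^a(S).\tag{2}$$
Let $\bar\theta_k$ be the point of the interval $[2,d]$ nearest to $\theta_k$. Let $V_1,\dots,V_d$ be independent and uniform on $[0,1)$. The game $\nu$ determines the random colouring $c(k)=\lfloor\bar\theta_k(\nu)+V_k\rfloor$, and we define
$$\phi_a(\nu)=\mathrm{Sh}_a(\nu)+\varepsilon\,\mathbb E\,h(a,c_{-a}).$$

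*Efficiency.* This follows from (i).

*Strong monotonicity.* Suppose that $\mu^a\ge\nu^a$, and put $D=2^{-(d-1)}\sum_S(\mu^a(S)-\nu^a(S))$. Since $p^*(S)\ge 1/(d\,2^{d-1})$, we have $\mathrm{Sh}_a(\mu)-\mathrm{Sh}_a(\nu)\ge D/d$.

By (2), $|\theta_k(\mu)-\theta_k(\nu)|\le2d^2D$ for $k\ne a$. If we use the same $V_k$ for both games, their colourings differ on $[d]-a$ with probability at most $2d^3D$. The second term of $\phi_a$ therefore changes by at most $\varepsilon\cdot4d\cdot2d^3D\le D/d$. Hence $\phi_a(\mu)\ge\phi_a(\nu)$.

*Asymmetry.* If $a$ and $b$ are interchangeable, then $\theta_a(\nu)=\theta_b(\nu)$. Replacing $c(a)$ by $c(b)$ then changes neither the law of $c_{-a}$ nor the law of $c_{-b}$. After this replacement, $(a,c_{-a})$ and $(b,c_{-b})$ differ by a move. So (ii) gives $\alpha(\phi)\le\varepsilon$.

*Deviation.* Consider the game
$$\nu(S)=\frac1{2d^2}\sum_{k=2}^d k\left((-1)^{|S-k|}-1\right).$$
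It has $\|\nu^1\|\le d^{-2}\sum_{k=2}^d k\le1$. Over $S\subseteq[d]-j$, the mean of $(-1)^{|S|}$ is $0$, and the mean of $(-1)^{|S|+|S-k|}$ is $1$ if $k=j$ and $0$ otherwise. Thus $\theta_j(\nu)=j$ for all $j\ge2$. By (iii), $\phi_1(\nu)-\mathrm{Sh}_1(\nu)=K_d\varepsilon$.

Together with part (a), we obtain $K_d\varepsilon\le\delta(\phi)\le K_d\alpha(\phi)\le K_d\varepsilon$. ∎

## 4.3 Intermediate results

We view a colouring $c$ as a directed graph on $[d]$, with an arrow $z\to c(z)$ from every vertex that is not a hole. Loops count as cycles. Let $M(c)\subseteq\{2,\dots,d\}$ be the set of unused colours. The vertices with no incoming arrow are $1$ and the elements of $M(c)$.

For a vertex $y$ and a hole $a$, let $\ell_c(y,a)$ be the number of vertices on the directed path from $y$ to $a$. It is $1$ if $y=a$, and $\infty$ if there is no such path. Each vertex reaches at most one hole.

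We use three sequences, each of which is $0$ at the index $\infty$:
$$\omega_1=1,\quad \omega_k=-\frac1k\ \ (k\ge2),\qquad\qquad u_1=\frac{25}{12},\quad u_k=-\frac2k\ \ (k\ge2),$$
$$\gamma_\ell=-\frac{\sum_{k=\ell}^{d-1}(d-k)\,\omega_k}{(d-\ell)(d-\ell+1)}\ \ (1\le\ell<d),\qquad\gamma_d=0.$$
Since $1/k$ is decreasing, $|\gamma_\ell|\le\frac1{d-\ell+1}\sum_{k=\ell}^d\frac1k\le H_d/d$.

A colouring $e$ with two holes has at least one unused colour. For a hole $a$ of $e$, put
$$P(a,e)=\begin{cases}\gamma_{\ell_e(1,a)}-\omega_{\ell_e(y,a)}&\text{if }M(e)=\{y\},\\[2pt] \frac1d\sum_{y\in M(e)}u_{\ell_e(y,a)}&\text{if }|M(e)|=2,\\[2pt] 0&\text{if }|M(e)|\ge3.\end{cases}$$
Our function is
$$h(a,c)=\sum_{z\ne a}\big[P(a,c_{-z})-P(z,c_{-z})\big].\tag{3}$$

A move preserves the number of times that each colour is used. We can therefore treat the states separately according to $|M(c)|$.

**Lemma 8.** *Every move between states with $M(c)=\emptyset$ changes $h$ by exactly $1$ in absolute value. Also, $h(1,\mathrm{id})=K_d$.*

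*Proof.* The graph consists of a path from $1$ to $a$, say with $\ell$ vertices, and of cycles that cover the other $d-\ell$ vertices. For every $z\ne a$ we have $M(c_{-z})=\{c(z)\}$.

If $z$ lies on a cycle of length $k$, its term in (3) is $\gamma_\ell+\omega_k$. If $z$ is the $j$-th vertex of the path, its term is $-\omega_{\ell-j}-\gamma_j$. Hence
$$h(a,c)=\sum_{\text{cycles }Z}|Z|\,\omega_{|Z|}+R_\ell,\qquad R_\ell=(d-\ell)\gamma_\ell-\sum_{j<\ell}(\gamma_j+\omega_j).$$
For $\ell<d$, the definition of $\gamma$ gives
$$(d-\ell)(R_{\ell+1}-R_\ell)=(d-\ell)\big[(d-\ell-1)\gamma_{\ell+1}-(d-\ell+1)\gamma_\ell-\omega_\ell\big]=0.$$
So $R_\ell=R_1$ for all $\ell$.

Moving the hole to a vertex of a cycle destroys that cycle. Moving it to a vertex of the path creates one cycle. In both cases the other cycles are unchanged. Since $k\omega_k=\pm1$, the first claim follows.

The state $(1,\mathrm{id})$ has $d-1$ loops, so
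$$h(1,\mathrm{id})=d-1+(d-1)\gamma_1=d-1-\frac{d-1}d+\sum_{k=2}^{d-1}\frac{d-k}{kd}=K_d.\qquad∎$$

**Lemma 9.** *Every move between states with $|M(c)|=1$ changes $h$ by at most $\frac{11}{12}+\frac{16H_d+23}{d}$.*

*Proof.* Let $y$ be the unused colour. Exactly one colour $r$ is used twice, say at $b$ and $b'$. Then $M(c_{-z})=\{y\}$ for $z\in\{b,b'\}$, and $M(c_{-z})=\{y,c(z)\}$ for every other $z\neq a$. Writing $\ell_z$ for $\ell_{c_{-z}}$, we split (3) as $A_0+A_1+A_2+A_3$, where
$$\begin{aligned}
A_0&=\sum_{z\in\{b,b'\}}\big[\gamma_{\ell_z(1,a)}-\gamma_{\ell_z(1,z)}\big],&
A_1&=\sum_{z\in\{b,b'\}}\big[\omega_{\ell_z(y,z)}-\omega_{\ell_z(y,a)}\big],\\
A_2&=\frac1d\sum_{z\notin\{a,b,b'\}}\big[u_{\ell_z(y,a)}-u_{\ell_z(y,z)}\big],&
A_3&=\frac1d\sum_{z\notin\{a,b,b'\}}\big[u_{\ell_z(c(z),a)}-u_{\ell_z(c(z),z)}\big].
\end{aligned}$$
We have $|A_0|\le2H_d/d$. For the other sums, put $\bar u=\sum_{k\le d}|u_k|=2H_d+\frac1{12}$.

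*The sum $A_1$.* Follow the arrows from $y$, and let $y=y_1,\dots,y_n$ be the distinct vertices visited. There are three cases.

- *Case I: $y_n=a$ and the walk avoids $r$.* Neither $b$ nor $b'$ is on the walk, so $A_1=-2\omega_n$.
- *Case II: $y_n=a$ and $r=y_{k+1}$, with $1\le k<n$.* Exactly one of $b,b'$ is on the walk, namely $y_k$. So $A_1=\omega_k-\omega_n$.
- *Case III: the walk does not reach $a$.* Since $y$ has no incoming arrow, $c(y_n)=y_{k+1}$ for some $1\le k<n$. Then $r=y_{k+1}$ and $\{b,b'\}=\{y_k,y_n\}$. So $A_1=\omega_k+\omega_n$.

*The sum $A_2$.* An index $z=y_j$ contributes $-u_j/d$. An index off the walk contributes $u_n/d$ in Cases I and II, and $0$ in Case III. There are $d-n-2$ such indices in Case I and $d-n-1$ in Case II.

Put $A_2^*=u_n$ in Cases I and II, and $A_2^*=0$ in Case III. Since $(n+2)|u_n|\le25/4$, we get
$$|A_2-A_2^*|\le(\bar u+25/4)/d.$$

*The sum $A_3$.* An index $z$ on a cycle $Z$ contributes $-u_{|Z|}/d$. An index that reaches $a$ in $j$ steps contributes $u_j/d$. For each $j$ there are at most two of these, because $r$ has two incoming arrows and every other vertex has at most one. All remaining indices contribute $0$.

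At most one of the omitted vertices $b,b'$ lies on a cycle. With $Q=\sum_{\text{cycles }Z}|Z|\,u_{|Z|}$, we therefore get
$$|A_3+Q/d|\le(2\bar u+25/12)/d.$$

Now put $\Lambda=A_1+A_2^*$. Adding the estimates gives
$$|h(a,c)-\Lambda+Q/d|\le(8H_d+9)/d.\tag{4}$$
In Cases II and III we have $\Lambda=\omega_k+\omega_n$. In Case I we have $\Lambda=1/12$ if $n=1$, and $\Lambda=0$ otherwise. Consequently
$$\Lambda\in\begin{cases}\{1/12\}&\text{if $y$ is the hole},\\ [1/2,\,1]&\text{if $y$ has colour $r$},\\ [-5/6,\,0]&\text{if $y$ has another colour}.\end{cases}$$

A move changes neither $y$ nor $r$. If $y$ is the hole before or after the move, then $\Lambda$ changes by at most $11/12$. Otherwise $y$ keeps its colour, and $\Lambda$ changes by at most $5/6$.

A move also destroys at most one cycle and creates at most one, so it changes $Q$ by at most $25/6$. Applying (4) to both states proves the lemma. ∎

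*Proof of Proposition 7.* In the sum in (i), the terms of (3) for $(a,z)$ and $(z,a)$ cancel. This proves (i), and (iii) is part of Lemma 8.

A term of (3) has absolute value at most $1+H_d/d$ if $|M(c_{-z})|=1$, and at most $25/(6d)$ if $|M(c_{-z})|=2$. In particular, $|h|\le2d$.

It remains to prove (ii). For $M(c)=\emptyset$, use Lemma 8. For $|M(c)|=1$, use Lemma 9: the quantity $(16H_d+23)/d$ decreases in $d$, and it is below $1/12$ at $d=2000$ because $H_{2000}<8.2$.

If $|M(c)|=2$, only vertices with a repeated colour contribute to (3). There are at most four of them, so $|h|\le 50/(3d)\le1/2$. If $|M(c)|\ge3$, then $h=0$. ∎

# 5 Linear explanations

## 5.1 Two examples

Both examples are based on the tribes function of Ben-Or and Linial [3]. Given an integer $w$, choose $n=\lfloor d/w\rfloor$ disjoint subsets of $[d]$ of size $w$, called *blocks*. Let $R_s(X)$ be a random subset of $X$ that contains each element independently with probability $s$.

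**Proposition 10.** *For large $d$ there is a linear admissible $\phi\neq\mathrm{Sh}$ with $\delta(\phi)/\alpha(\phi)\ge d\log\log d/(C\log d)$.*

*Proof.* Let $w$ be the least integer with $w^w\ge d$, so that $2\le w\le C\log d/\log\log d$. For a block $B$ and $S\subseteq[d]\setminus B$, put
$$g_B(S)=\nu(S\cup B)-\frac1w\sum_{b\in B}\nu(S\cup(B-b))=\frac1w\sum_{b\in B}\nu^b(S\cup(B-b)).$$
For $i\notin B$, with $R=R_s([d]\setminus(B+i))$, define
$$\psi^B_i(\nu)=\int_0^{1/w}\mathbb E\Big[\nu^i(R\cup B)-\frac1w\sum_{b\in B}\nu^i(R\cup(B-b))\Big]\,ds.$$
For $b\in B$, define
$$\psi^B_b(\nu)=\frac1w\Big[\nu^b(B-b)-\mathbb E\,\nu^b\big(R_{1/w}([d]\setminus B)\cup(B-b)\big)\Big].$$

Let $G(s)=\mathbb E\,g_B(R_s([d]\setminus B))$. The integrand for $i$ is $\mathbb E[g_B(R+i)-g_B(R)]$. Differentiating the multilinear extension of $g_B$, as in Owen [14], shows that these integrands sum to $G'(s)$. The players outside $B$ thus receive $G(1/w)-G(0)$ in total, while those in $B$ receive $G(0)-G(1/w)$. So the coordinates of $\psi^B$ sum to $0$.

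Each $\psi_i^B$ is a linear function of $\nu^i$, and all weights $p^*(S)$ are positive. Hence $\phi=\mathrm{Sh}+\lambda\sum_B\psi^B$ is linear and admissible for sufficiently small $\lambda>0$.

If $\|\nu^i\|\le1$, then $|\psi^B_i(\nu)|\le2/w$ for every block $B$. Interchangeable players $i,j$ have $\|\nu^i\|=\|\nu^j\|$, and receive the same amount from every block that contains neither. At most two blocks remain, so $\alpha(\phi)\le8\lambda/w$.

Finally, take a game in which $\nu^1(S)$ is $1$ if $S$ contains a block and $0$ otherwise. For $s\le1/w$, the set $R$ contains a block with probability at most $nw^{-w}\le1/2$. Thus $\psi_1^B(\nu)\ge1/(2w)$ if $1\notin B$. If $1\in B$, then $\psi_1^B(\nu)\ge-1/w$. Therefore $\delta(\phi)\ge\lambda(n-3)/(2w)$, and $\delta(\phi)/\alpha(\phi)\ge(n-3)/16$. ∎

**Proposition 11.** *For large $d$ there is a linear admissible $\phi$ with $\delta(\phi)\ge1$ and $\alpha(\phi)\le C\log d/d$.*

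*Proof.* Take $w=\lceil4(1+\log d)\rceil$, and let $d$ be so large that $n\ge4$. Choose a block uniformly. List its players first and the remaining players afterwards, both in uniformly random order. Let $\phi_i(\nu)$ be the expected marginal contribution of $i$ to its predecessors. This procedure is linear and admissible.

Given a block that contains neither of two interchangeable players, these players receive equal amounts. Hence $\alpha(\phi)\le4/n$.

Let $\nu^1(S)$ be $1$ if $S$ contains a block and $-1$ otherwise. Then $\phi_1(\nu)\ge1-2/n\ge1/2$. On the other hand, $p^*(S)=\int_0^1s^{|S|}(1-s)^{d-1-|S|}ds$, so a union bound gives
$$\mathrm{Sh}_1(\nu)\le-1+2\int_0^1\min(1,ns^w)\,ds\le-1+\frac{2(1+\log n)}w\le-\frac12.$$
For the middle inequality, split the integral at $s=n^{-1/w}$. We conclude that $\delta(\phi)\ge 1$. ∎

## 5.2 Reduction to an inequality on layers

The *$k$-th layer* is the set of $k$-element subsets of $[d]$, with the uniform probability measure. For a real function $g$ on a layer and a transposition $\sigma$, put $I_\sigma(g)=\mathbb E|g-g\circ\sigma|$. Let $\bar I(g)$ and $I^*(g)$ be the mean and the maximum of $I_\sigma(g)$ over all transpositions. The following lemma is proved in Appendix A.

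**Lemma 12.** *For $1\le k\le d/2$ and every real function $g$ on the $k$-th layer,*
$$\mathbb E|g-\mathbb Eg|\le C\left(\frac{d\log(d/k)}{\log d}\,\bar I(g)+d^{1/4}I^*(g)\right).$$

This lemma is weak on the lowest layers, and a different transposition could attain $I^*$ on each layer. Efficiency resolves both difficulties, because it ties neighbouring layers together.

**Proposition 13.** *Let $\phi$ be linear and admissible, write $\alpha=\alpha(\phi)$, and let $d^{-1/2}\le\tau\le1/2$. Then*
$$\delta(\phi)\le8\tau\min(1,d\alpha)+C\,\frac{d\log(1/\tau)}{\log d}\,\alpha.$$

*Proof. Step 1: the weights.* As $\phi_i$ is a linear, monotone function of $\nu^i$, we can write $\phi_i(\nu)=\sum_{S\not\ni i}p_i(S)\nu^i(S)$ with $p_i\ge0$. Since $\nu^i$ is arbitrary,
$$\delta(\phi)=\max_i\sum_{S\not\ni i}|p_i(S)-p^*(S)|.$$
For the same reason, Lemma 6 gives
$$\sum_{S\not\ni i}|p_i(S)-p_j((i\,j)S)|\le\alpha.\tag{5}$$
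For distinct $i,a,b$ we have $(a\,b)=(b\,i)(a\,b)(i\,a)$. Applying (5) along $i\to a\to b\to i$ when $\sigma=(a\,b)$ fixes $i$, and once otherwise, we find for every transposition $\sigma$ that
$$\sum_{S\not\ni i}|p_i(S)-p_{\sigma(i)}(\sigma S)|\le3\alpha.\tag{6}$$

Let $\delta_{\rm low}$ be defined like $\delta(\phi)$ above, with the sum restricted to $|S|\le d/2$. Applying $\phi$ to the dual game $S\mapsto\nu([d])-\nu([d]\setminus S)$ gives a linear admissible procedure with the same asymmetry and with weights $p_i([d]\setminus(S+i))$. This operation leaves $p^*$ unchanged. It therefore suffices to bound $\delta_{\rm low}$ by half of the claimed bound.

*Step 2: a distribution on each layer.* For $S\ne[d]$, put $m(S)=\sum_{j\notin S}p_j(S)$. As in Weber [16], efficiency for the indicator game of a set $T$ gives
$$\sum_{i\in T}p_i(T-i)=m(T)\quad(\emptyset\ne T\ne[d]),\qquad\sum_ip_i([d]-i)=1.\tag{7}$$
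Summing over layers shows that the restriction $m_k$ of $m$ to the $k$-th layer is a probability distribution for $0\le k<d$. Let $\Delta_k$ be its $\ell_1$-distance from the uniform distribution. Note that $\Delta_0=0$.

Put $q(S)=m(S)/(d-|S|)$, the mean of $p_j(S)$ over $j\notin S$. By (5),
$$\sum_{\substack{S\not\ni i\\|S|\le d/2}}|p_i(S)-q(S)|\le\frac2d\sum_{j\ne i}\ \sum_{S\not\ni i,j}|p_i(S)-p_j(S)|\le2\alpha.\tag{8}$$
Since $q(S)-p^*(S)=\big(m(S)-\binom d{|S|}^{-1}\big)/(d-|S|)$, it follows that
$$\delta_{\rm low}\le2\alpha+\frac2d\sum_{1\le k\le d/2}\Delta_k.\tag{9}$$

*Step 3: neighbouring layers.* Let $U$ be the Markov operator that adds a uniformly random new element to a set. It does not increase $\ell_1$-distances, it commutes with permutations, and it maps uniform distributions to uniform distributions.

We have $(Um_k)(T)=\sum_{i\in T}q(T-i)$. By (7) and (8), the numbers $e_k=\|m_{k+1}-Um_k\|_{\ell_1}$ satisfy
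$$\sum_{k\le d/2}e_k\le2d\alpha.\tag{10}$$
Because $\Delta_{k+1}\le\Delta_k+e_k$ and $\Delta_k\le2$, we obtain
$$\Delta_k\le2\min(1,d\alpha)\qquad(k\le d/2).\tag{11}$$

*Step 4: transpositions.* Let $g_k=\binom dk m_k$. Then $\Delta_k=\mathbb E|g_k-\mathbb Eg_k|$ and $I_\sigma(g_k)=\sum_{|S|=k}|m(S)-m(\sigma S)|$. Summing (6) over $i$ gives
$$\sum_{k<d}I_\sigma(g_k)\le3d\alpha\quad\text{for every transposition }\sigma.\tag{12}$$
The properties of $U$ also give $I_\sigma(g_{k+1})\le I_\sigma(g_k)+2e_k$.

Let $J=\lceil\sqrt d\,\rceil$ and $J\le k\le d/2$. By (12), for each $\sigma$ some $k'\in\{k-J,\dots,k-1\}$ has $I_\sigma(g_{k'})\le3d\alpha/J$. Hence
$$I^*(g_k)\le\frac{3d\alpha}J+2\sum_{j=k-J}^{k-1}e_j.$$
Summing over $k$ and using (10), we get
$$\sum_{J\le k\le d/2}I^*(g_k)\le10\,d^{3/2}\alpha.\tag{13}$$

*Step 5: conclusion.* In (9), use (11) for $1\le k<\tau d$. For $\tau d\le k\le d/2$ we have $k\ge J$, and we use Lemma 12 with (12) and (13). This gives
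$$\delta_{\rm low}\le2\alpha+4\tau\min(1,d\alpha)+C\,\frac{d\log(1/\tau)}{\log d}\,\alpha+Cd^{3/4}\alpha.$$
Since $\log(1/\tau)\ge\log2$, the first and last terms are absorbed by the third. ∎

*Proof of Theorem 5.* For (a), take $\tau=1/\log d$ in Proposition 13. This gives $\delta(\phi)\le C\alpha(\phi)\,d\log\log d/\log d$, which matches Proposition 10.

For (b), take $\tau=1/16$. This gives $\delta(\phi)\le\frac12+C\alpha(\phi)\,d/\log d$. So $\delta(\phi)\ge1$ forces $\alpha(\phi)\ge\log d/(2Cd)$, which matches Proposition 11. ∎

# 6 Conclusion

## 6.1 Summary

A symmetry error in the characterisation of SHAP is amplified by a factor of at most $d+H_d-4+2/d$, and this factor is attained for every $d\ge2000$. Linearity lowers the factor only to order $d\log\log d/\log d$. In particular, there is no version of the uniqueness theorem with approximate symmetry and a bound that is independent of the number of features and tends to zero with the error.

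We have not determined the best factor for $3\le d<2000$, nor the leading constants in Theorem 5.

# Bibliography

[1] S. B. Akers and B. Krishnamurthy. A group-theoretic model for symmetric interconnection networks. *IEEE Transactions on Computers* 38 (1989).

[2] D. van Batenburg. *Mathematically rigorous proofs for Shapley explanations.* arXiv:2510.03281 (2025).

[3] M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS* (1985).

[4] A. Casajus. Sign symmetry vs symmetry: Young's characterization of the Shapley value revisited. *Economics Letters* 169 (2018).

[5] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability* 6 (1996).

[6] P. Diaconis and M. Shahshahani. Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM Journal on Mathematical Analysis* 18 (1987).

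[7] C. Frye, C. Rowat and I. Feige. Asymmetric Shapley values: incorporating causal knowledge into model-agnostic explainability. *NeurIPS* (2020).

[8] J. Kahn, G. Kalai and N. Linial. The influence of variables on Boolean functions. *FOCS* (1988).

[9] G. Kalai and N. Lifshitz. *On Shapley values and threshold intervals.* arXiv:2502.05990 (2025).

[10] T.-Y. Lee and H.-T. Yau. Logarithmic Sobolev inequality for some models of random walks. *Annals of Probability* 26 (1998).

[11] L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics* 97 (1975).

[12] S. M. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS* (2017).

[13] R. O'Donnell and K. Wimmer. KKL, Kruskal–Katona, and monotone nets. *SIAM Journal on Computing* 42 (2013).

[14] G. Owen. Multilinear extensions of games. *Management Science* 18 (1972).

[15] M. Pintér. *Young's axiomatization of the Shapley value: a new proof.* arXiv:0805.2797.

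[16] R. J. Weber. Probabilistic values for games. In *The Shapley Value*, Cambridge University Press (1988).

[17] T. Yan, C. Kroer and A. Peysakhovich. *Evaluating and rewarding teamwork using cooperative game abstractions.* arXiv:2006.09538 (2020).

[18] H. P. Young. Monotonic solutions of cooperative games. *International Journal of Game Theory* 14 (1985).

# Popular Summary

An explanation divides the credit for a computer's decision among its inputs, such as the pixels of a photograph. One rule for a fair division is that two inputs doing the same job receive the same share. Together with a few other rules, this leaves only one method, called SHAP.

What if the two shares only have to be almost equal? Any relabelling of the inputs can be reached by exchanging two at a time, and each exchange may now introduce a small error. This paper shows that these errors can all point in the same direction, and calculates how large their total can be. With many inputs, a method can look nearly fair in every comparison of two inputs and still give a very different answer from SHAP.

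# Appendix A: Influences on a layer

Lemma 12 is a real-valued form of the theorem of Kahn, Kalai and Linial [8], which O'Donnell and Wimmer [13] extended to layers. The spectral argument below is theirs. We apply it to a truncated square root, so that no bound on $g$ is needed. Influences and tribes also appear in the work of Kalai and Lifshitz [9] on Shapley values of Boolean games. Here the function being analysed is built from the weights of the procedure.

On the $k$-th layer, with $1\le k\le d/2$, put $D_\sigma G=G-G\circ\sigma$, and let $L$ be the mean of $D_\sigma$ over all transpositions. All norms refer to the uniform probability measure. The operator $L$ is self-adjoint and commutes with each $D_\sigma$, and the mean of $\|D_\sigma G\|_2^2$ over $\sigma$ is $2\langle G,LG\rangle$. We use two published facts.

1. The kernel of $L$ consists of the constants, and its other eigenvalues are at least $2/(d-1)$ [6].
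2. There is an absolute constant $C_0$ such that, with $T=C_0\,d\log(d/k)$, we have $\|e^{-TL}G\|_2\le\|G\|_{3/2}$ for all $G$. This is the logarithmic Sobolev inequality of Lee and Yau [10] in its hypercontractive form [5, 11].

*Proof of Lemma 12.* Subtract a median from $g$. Then $\mathbb E|g-\mathbb Eg|\le2\mathbb Eg_++2\mathbb Eg_-$. Both parts $g_\pm$ vanish on at least half of the layer, and $I_\sigma(g_\pm)\le I_\sigma(g)$.

By scaling, it therefore suffices to consider a function $g\ge0$ that vanishes on at least half of the layer and has $\mathbb Eg=1$. We must show that the bracket in Lemma 12 is bounded below by a positive absolute constant. This is clear if $I^*(g)\ge d^{-1/4}$, so assume that $I^*(g)<d^{-1/4}$.

Put $G=\max(\sqrt g-\frac12,0)$. Then $\|G\|_2\ge\frac12$. Since $G$ vanishes on at least half of the layer, Cauchy–Schwarz gives $(\mathbb EG)^2\le\frac12\|G\|_2^2$. Hence $\operatorname{Var}G\ge\frac18$.

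Pointwise we have both $|D_\sigma G|\le|D_\sigma g|$ and $|D_\sigma G|^2\le|D_\sigma g|$, and thus also $|D_\sigma G|^{3/2}\le|D_\sigma g|$. Consequently
$$\|D_\sigma G\|_2^2\le I_\sigma(g),\qquad\|e^{-TL}D_\sigma G\|_2^2\le I_\sigma(g)^{4/3}\le d^{-1/12}I_\sigma(g).$$

Let $W_\lambda$ be the squared norm of the projection of $G$ onto the eigenspace of $L$ with eigenvalue $\lambda$. Averaging over $\sigma$ gives
$$2\sum_\lambda\lambda W_\lambda\le\bar I(g),\qquad2\sum_\lambda\lambda e^{-2T\lambda}W_\lambda\le d^{-1/12}\bar I(g).$$

Put $\lambda_0=\log d/(48T)$. Use the first inequality for $\lambda\ge\lambda_0$. Use the second for $0<\lambda<\lambda_0$, where $\lambda\ge2/d$ and $e^{-2T\lambda}\ge d^{-1/24}$. We obtain
$$\frac18\le\sum_{\lambda>0}W_\lambda\le\left(\frac{24T}{\log d}+\frac{d^{23/24}}4\right)\bar I(g)\le C\,\frac{d\log(d/k)}{\log d}\,\bar I(g).\qquad∎$$
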